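# A Short Proof That Restricted Boltzmann Machines Represent Hypergraph and XS-Stabilizer States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Gao and Duan showed that restricted Boltzmann machines (RBMs) represent hypergraph states, Pauli-stabilizer states and XS-stabilizer states exactly and efficiently. We derive all three statements from one observation: a function of an integer linear form modulo $N$ needs at most $N-1$ hidden neurons, one for each root of a polynomial. The proof starts from the definitions of the states. It uses no Clifford circuits, no normal form for the phases, and no special two- or three-body gadgets. A short additional argument lowers the number of hidden neurons for an $n$-qubit XS-stabilizer state from $O(n^3)$ to $5n$, which is optimal up to a constant factor.

*Introduction.*— Since the work of Carleo and Troyer [1], restricted Boltzmann machines have been a standard variational ansatz for quantum many-body systems. Exact constructions show which states the ansatz can reach. Early examples include graph states and the toric code [2–4].

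Lu, Gao and Duan [5] extended these examples to hypergraph states [6], Pauli-stabilizer states and XS-stabilizer states [7], and thereby to many topologically ordered states. Their proof has several parts. Hyperedges are treated by trigonometric identities and a two-neuron gadget for a shifted cosine. Pauli-stabilizer states are treated by converting a Clifford circuit into a deep Boltzmann machine and eliminating its hidden variables case by case. For XS-stabilizer states they quote the cubic normal form of Ni, Buerschaper and Van den Nest [7]. Realizing that form term by term takes $O(n^3)$ hidden neurons.

Other constructions are known in the Pauli case. Zhang, Jia, Wu and Guo [8] bring the commuting generators to standard form and apply them one at a time. Pei and Clark [9] use graph states and tensor networks to reach $n-1$ hidden neurons, with some weights sent to infinity. Neither construction covers XS-stabilizer states, whose stabilizers need not commute. Neural representations of hypergraph states are also studied in [10].

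Here we prove both theorems of [5] from a single lemma. Several ingredients have precedents. Interpolating and then factoring appears in the appendix of [5], where the variable is a cosine. We use an exponential, so that each linear factor is already a neuron. Confining a state to one orbit of its stabilizer group is due to Van den Nest [11], and following the amplitude along that orbit is done in [7, 8, 12]. The simplification is that the resulting product never has to be expanded into a phase polynomial, because the lemma applies to each factor as it stands. The proofs of Theorems 1 and 2 are complete in the main text. The appendices contain only supplementary results.

*RBM states.*— For $\mathbf v\in\{0,1\}^n$, an RBM with $m$ hidden neurons has the wave function

$$
\Psi(\mathbf v)=C\,e^{\sum_k a_kv_k}\prod_{j=1}^m\Big(1+e^{\,b_j+\sum_k W_{kj}v_k}\Big),\tag{1}
$$

where the normalization $C$, the biases $a_k,b_j$ and the weights $W_{kj}$ are finite complex numbers. We say that a function *costs at most $m$* if it can be written exactly in this form. The cost of a product is at most the sum of the costs of its factors. A factor $\lambda^{v_k}$ with $\lambda\neq0$ is a visible bias and costs nothing.

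An *integer form* is a function $L(\mathbf v)=\ell_0+\sum_k\ell_kv_k$ with integer coefficients. We write $[L]\in\{0,1\}$ for its parity.

**Lemma.** *Let $L$ be an integer form. A function of $\mathbf v$ that depends only on $L(\mathbf v)\bmod N$ costs at most $N-1$.*

*Proof.* Put $z=e^{2\pi iL(\mathbf v)/N}$. The function depends only on $z$, which takes at most $N$ values. By interpolation it is a polynomial in $z$ of degree at most $N-1$. Factor this polynomial over $\mathbb C$ as

$$
C\,z^{d}\prod_{j=1}^{m}(1+\beta_jz),\qquad \beta_j\ne0,\quad m\le N-1 .
$$

Since $z$ is the exponential of an affine function of $\mathbf v$, so are $z^d$ and each $\beta_jz$. The product therefore has the form (1). ∎

For example, a parity constraint costs at most one neuron. The unary constraint $v_1+v_2+v_3=1$, used in [5] to encode a spin 1, depends only on $v_1+v_2+v_3\bmod 3$ and costs at most two.

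*RBM representation of hypergraph states.*— Let $E$ be a family of nonempty subsets of $\{1,\dots,n\}$, called hyperedges. The corresponding hypergraph state has amplitudes

$$
\Psi(\mathbf v)\propto\prod_{e\in E}(-1)^{\prod_{k\in e}v_k}.\tag{2}
$$

**Theorem 1.** *Every hypergraph state is represented exactly by an RBM with at most $\sum_{e\in E}|e|$ hidden neurons.*

*Proof.* The factor belonging to $e$ depends only on $\sum_{k\in e}v_k$ modulo $|e|+1$. By the Lemma it costs at most $|e|$. ∎

The general construction in [5] uses $2|e|+O(1)$ neurons per hyperedge. In both constructions, efficiency means a size polynomial in that of the hypergraph. Appendix C shows that no bound polynomial in $n$ alone can hold for all hypergraphs.

*RBM representation of XS/Pauli-stabilizer states.*— Let $\alpha=e^{i\pi/4}$ and $S=\mathrm{diag}(1,i)$. An XS operator is a tensor product of elements of the group $\langle\alpha I,X,S\rangle$. It acts on the computational basis by

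$$
g|\mathbf v\rangle=\alpha^{s}\,i^{\,\mathbf c\cdot\mathbf v}\,|\mathbf v\oplus\mathbf u\rangle
$$

for some $s\in\mathbb Z$, $\mathbf c\in\mathbb Z^n$ and $\mathbf u\in\{0,1\}^n$. We call $\mathbf u$ its *flip pattern*. An XS-stabilizer state is a nonzero vector that is, up to a scalar, the only vector fixed by some group $G$ of XS operators [7]. Since $Z=S^2$, Pauli-stabilizer states are a special case.

**Theorem 2.** *Every Pauli-stabilizer state and every XS-stabilizer state on $n$ qubits is represented exactly by an RBM with at most $3n^2$ hidden neurons.*

*Proof.* In terms of amplitudes, $g|\Psi\rangle=|\Psi\rangle$ reads

$$
\Psi(\mathbf v\oplus\mathbf u)=\alpha^{s}\,i^{\,\mathbf c\cdot\mathbf v}\,\Psi(\mathbf v)\qquad\text{for all }\mathbf v.\tag{3}
$$

Flip patterns add modulo 2 when operators are multiplied, so those of $G$ form a subspace $U\subseteq\mathbb F_2^n$. The equations (3) relate amplitudes only within a coset of $U$. Hence the restriction of $\Psi$ to any coset is again a solution. By uniqueness, $\Psi$ vanishes outside a single coset $\mathbf x\oplus U$.

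After row reduction and a relabeling of the qubits, $U$ has a basis $\mathbf u_1,\dots,\mathbf u_r$ whose first $r$ coordinates form the identity matrix. We may then take $x_1=\dots=x_r=0$. For each $j$, choose an element of $G$ with flip pattern $\mathbf u_j$, and call its other parameters $s_j,\mathbf c_j$.

Given $\mathbf v$, consider the path

$$
\mathbf y_j=\mathbf x\oplus v_1\mathbf u_1\oplus\dots\oplus v_j\mathbf u_j,\qquad j=0,\dots,r.
$$

The $k$th bit of $\mathbf y_j$ is the parity of the integer form $L_{j,k}=x_k+\sum_{l\le j}u_{lk}v_l$. The string $\mathbf v$ lies in the coset exactly when $\mathbf v=\mathbf y_r$, that is, when $v_k+L_{r,k}$ is even for every $k>r$. The step from $\mathbf y_{j-1}$ to $\mathbf y_j$ does nothing if $v_j=0$ and is an instance of (3) if $v_j=1$. Multiplying along the path gives, for all $\mathbf v$,

$$
\Psi(\mathbf v)=\Psi(\mathbf x)\;\prod_{j=1}^r\alpha^{s_jv_j}\;\prod_{k=r+1}^n\big(1-[v_k+L_{r,k}]\big)\;\prod_{j=1}^r\prod_{k=1}^n i^{\,c_{jk}v_j[L_{j-1,k}]}.\tag{4}
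$$

The first product costs nothing. Each factor of the second depends only on an integer form modulo 2. Each factor of the third depends only on $v_j+2L_{j-1,k}$ modulo 4, since the two binary digits of this residue are $v_j$ and $[L_{j-1,k}]$. By the Lemma, the total cost is at most $(n-r)+3rn\le3n^2$. ∎

The proof never uses the values of the phases $\alpha^s$ and $i^{c_k}$. It therefore applies unchanged to the XP-stabilizer states of [12], at any precision. It is also constructive, and Appendix B explains how to compute the weights from generators of $G$.

This completes the proof of the theorems of [5]. If we do use the values of the phases, we get a better count.

**Theorem 3.** *In Theorem 2, $5n$ hidden neurons suffice. Some Pauli-stabilizer states require $\lfloor n/2\rfloor$.*

The proof is in Appendix A. Theorem 3 implies the refined bound $O(N_e+n)$ given in [5] for Pauli-stabilizer states, where $N_e$ is the number of edges of a locally equivalent graph state.

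*Topologically ordered states.*— Topological models often have degenerate ground spaces. Uniqueness was used above only to confine $\Psi$ to one coset. Without uniqueness, the same restriction argument shows that the fixed space of $G$ has a basis of vectors each supported on one coset. The upper bounds of Theorems 2 and 3 hold for each of these vectors.

We thus obtain a basis of ground states, each with $O(n)$ hidden neurons, for Pauli-stabilizer fracton models such as Haah's code. The same holds for the double semion model and the twisted quantum doubles of $\mathbb Z_2^k$, in the XS form given in [7]. The symmetry-protected examples of [5] are products of GHZ states, hypergraph states, or stabilizer states multiplied by unary constraints. All of these are covered by the results above.

*Discussion.*— Parity constraints, unary constraints, hyperedges and stabilizer phases are all periodic functions of one integer form, and this is the only property the construction needs. Theorem 3 also uses the fact that XS phases have degree at most three. We do not know whether a linear number of hidden neurons with finite weights suffices for XP-stabilizer states uniformly in the precision.

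## Appendix A: Derivation of the linear bound

We keep the notation of Theorem 2. A string $\mathbf v$ in the coset is determined by $v_1,\dots,v_r$. By (4), its amplitude is $\Psi(\mathbf x)\alpha^{f}$ for a function $f:\{0,1\}^r\to\mathbb Z_8$ with $f(\mathbf 0)=0$. Write $f$ as its unique multilinear polynomial over $\mathbb Z_8$, and let $f_d$ be the part of degree $d$.

The terms of $f$ that contain $v_j$ add up to $D_jf=f-f|_{v_j=0}$. By (3),

$$
D_jf=-v_j\,(s_j+2\,\mathbf c_j\cdot\mathbf v)\pmod 8\tag{5}
$$

on the coset, where the dot product runs over all $n$ qubits.

On the coset we also have $v_k=[L_{r,k}]\equiv L_{r,k}^2\pmod 4$. The cross terms of this square have even coefficients, and $v_l^2=v_l$. Substituting in (5) shows that $D_jf$ has degree at most three, with quadratic coefficients divisible by 2 and cubic coefficients divisible by 4. Every term of $f$ occurs in some $D_jf$, so the same is true of $f$. In particular $2f_3=0$.

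As in Euler's identity for homogeneous polynomials, summing over $j$ counts each term of degree $d$ exactly $d$ times:

$$
\sum_{j=1}^r D_jf=f_1+2f_2+3f_3=f+f_2 .
$$

Combining this with (5), and recalling that $f_2$ has even coefficients, we find integer forms $K_j$ in all $n$ variables such that

$$
f=-f_2-\sum_{j=1}^r v_j(s_j+2\,\mathbf c_j\cdot\mathbf v)=\sum_{j=1}^r v_j\,(2K_j-s_j)\pmod 8
$$

on the coset. Hence, for all $\mathbf v$,

$$
\Psi(\mathbf v)=\Psi(\mathbf x)\prod_{k=r+1}^n\big(1-[v_k+L_{r,k}]\big)\prod_{j=1}^r\alpha^{-s_jv_j}\,i^{\,v_jK_j}.\tag{6}
$$

So an XS-stabilizer state needs only parity constraints and one- and two-body phases, once all $n$ qubits are used as variables.

Now put $z=\alpha^{v_j+2K_j}$. Then $z^4=(-1)^{v_j}$, and checking the cases $v_j=0,1$ gives

$$
\alpha^{v_j}\,i^{\,v_jK_j}=\tfrac12\,(1+z+z^4-z^5).
$$

Factoring as in the Lemma, $i^{v_jK_j}$ costs at most five. The total cost of (6) is at most $(n-r)+5r\le5n$.

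For the lower bound, expanding the product in (1) writes the state as a sum of $2^m$ product vectors. Its Schmidt rank across any cut is therefore at most $2^m$. A state containing $\lfloor n/2\rfloor$ Bell pairs has Schmidt rank $2^{\lfloor n/2\rfloor}$ across a cut that splits every pair, so it requires $m\ge\lfloor n/2\rfloor$. ∎

## Appendix B: Computing the weights

Suppose we are given generators of $G$ and one string with nonzero amplitude. Row reduction of the flip patterns, carried out by multiplying generators, produces a generating set consisting of diagonal operators and elements $g_1,\dots,g_r$ with flip patterns $\mathbf u_1,\dots,\mathbf u_r$. This gives all the data in (4) in polynomial time. The polynomials to be factored come from a fixed finite list, independent of $n$.

The starting string can also be found in polynomial time if $G$ is *regular*, meaning that each diagonal element is a phase times a product of $Z$ operators. Every Pauli-stabilizer group is regular. Regularity is also the hypothesis of the algorithms in [7], on which [5] relies. Without it, even deciding whether a nonzero fixed vector exists is NP-complete [7].

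First, $\Psi(\mathbf y)\ne0$ if and only if every diagonal element of $G$ fixes $|\mathbf y\rangle$. Necessity is (3) with $\mathbf u=\mathbf 0$. For sufficiency, $\sum_{g\in G}g|\mathbf y\rangle$ is fixed by $G$, and its amplitude at $\mathbf y$ is the number of diagonal elements.

Next, let $D$ be generated by the diagonal generators together with the squares and pairwise commutators of $g_1,\dots,g_r$. Its elements are diagonal. By regularity, each of them commutes or anticommutes with each element of $G$. Two operators that fix the same nonzero vector cannot anticommute, so $D$ is central. Every element of $G$ therefore has the form $d\,g_1^{t_1}\cdots g_r^{t_r}$ with $d\in D$ and $t_j\in\{0,1\}$. Such an element is diagonal only if all $t_j$ vanish, so $D$ is the whole diagonal subgroup. Each of its generators imposes one affine equation over $\mathbb F_2$ on $\mathbf y$, and Gaussian elimination finds a solution.

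## Appendix C: The size of the hypergraph cannot be ignored

We use the linear-independence argument of Rónyai, Babai and Ganapathy [13]. Suppose every hypergraph state on $n$ qubits costs at most $m$. By uniqueness of multilinear polynomials over $\mathbb F_2$, the products in (2) give $2^{2^n-1}$ distinct functions $\sigma:\{0,1\}^n\to\{\pm1\}$.

For fixed $\mathbf v$, the amplitude (1) is a multilinear polynomial in the $p=(n+1)(m+1)$ variables $C,e^{a_k},e^{b_j},e^{W_{kj}}$. Define

$$
Q_\sigma=\prod_{\mathbf v}\big(\Psi(\mathbf v)+\sigma(\mathbf v)\big).
$$

At parameter values representing a sign function $\tau$, the polynomial $Q_\sigma$ is nonzero exactly when $\sigma=\tau$. The $Q_\sigma$ are therefore linearly independent. They have degree at most $2^n$ in each variable, so

$$
2^{2^n-1}\le(2^n+1)^p\le2^{(n+1)p}.
$$

It follows that $m+1\ge(2^n-1)/(n+1)^2$.
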